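# Super-Exponential Sampling Laws for Stochastically Constrained Simulation Optimization with Chosen Random Inputs

Claude

*Autonomous unpublished manuscript*

Consider choosing the best feasible system from finitely many, when the objective and constraints are means estimated by simulation. With independent replications, the known optimal allocations make the probability of false selection decay exponentially, and they require light tails. We allow the procedure to choose the random input of each run, while the simulator remains a black box. Assume that no system ties with the best or lies on a constraint boundary. We give one procedure whose probability of false selection decays faster than every exponential, for every simulator with finite means. The convergence is not uniform over simulators. At budget $n$ the exponent is at least of order $n\log(1/\omega_n)$, where $\omega_n\to0$ measures the simulator's variation within strata.

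When each system's outputs are independent and satisfy a range condition, this order is optimal in the worst case. We then identify the sampling law up to a constant factor in the gaps and a factor in the budget proportional to the number of outputs. Under the same independence, we also find the exact worst-case law for inputs fixed in advance. It can vanish under heavy tails, so adapting the inputs is necessary.

## 1. Introduction

In simulation optimization (SO) on a finite set, the performance of each competing system is known only through a stochastic simulation. In the stochastically constrained version, one expected performance measure is minimized while several others must meet given thresholds. Any finite budget leaves some probability of returning the wrong system, and a sampling law describes how fast that probability can be reduced.

Hunter and Pasupathy [2013], building on Glynn and Juneja [2004], found this law for sample means of light-tailed output. The probability of false selection decays exponentially, and the best division of the budget solves a concave program in the systems' rate functions.

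That analysis optimizes the number of runs given to each system and takes the sampling within a system as given. A simulator, however, is a function of random numbers that the experimenter supplies. We ask what happens when these inputs are optimized too.

**Q.1** How fast can the probability of false selection decay when inputs may be chosen but nothing is known about the simulator? Are light tails needed?

**Q.2** What sampling law governs the decay, and does it matter whether inputs are chosen in response to earlier outputs?

We show that finite means suffice for super-exponential decay. The constrained structure found by Hunter and Pasupathy survives, with new functions in place of the usual rate functions.

### 1.1 This Work in Context

Three lines of research are closest to ours.

- **Selection from independent replications.** Pasupathy et al. [2014] extend the constrained law to many systems. Adaptive allocation cannot in general match the optimal static rate on every instance [Degenne, 2023; Goldberger, 2026], and tracking the optimal proportions with unknown normal variances gives rate zero [Li and Wan, 2026].

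- **Heavy tails.** Sample means lose exponential convergence under heavy tails [Broadie et al., 2007; Blanchet et al., 2008]. Glynn and Juneja [2015] prove impossibility results for selection without prior bounds on the tails. Devroye et al. [2016] study the corresponding limits of mean estimation.

- **Designed inputs.** Sampling once in each of many strata goes back at least to Haber [1966], and it is consistent for every integrable function [Hofstadler and Rudolf, 2023]. Drew and Homem-de-Mello [2012] give exponential bounds for Latin hypercube sampling. Kunsch and Rudolf [2019] find optimal confidence bounds on known smoothness classes. Étoré and Jourdain [2010] adapt stratum sizes to minimize variance.

For bounded output, super-exponential decay follows easily from fine stratification. The difficulty is unbounded output of unknown scale. A single large observation can corrupt an average, yet a consistent procedure must eventually accept large values on small sets. To our knowledge, no earlier procedure attains even an exponential rate for every simulator with finite means. Table 1 summarizes the laws.

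*Table 1: Each law is the functional (3) below with a different cost function. The assumptions are those of the cited results.*

| Inputs | Scale of $-\log P\{FS\}$ | Cost of shifting a mean | Result |
|---|---|---|---|
| Independent, with sample means | $n$ | Cramér rate function | Hunter and Pasupathy [2013] |
| Any design fixed in advance | $n$ | Tail exponent times distance | Theorem 5, exact in the worst case |
| Chosen sequentially | $n\log(1/\omega_n)$ | Fraction that must be trimmed | Theorems 2 and 3, up to constant factors for fixed $s$ |

We borrow several ideas. Treating unusual outputs as lies comes from search games with errors [Pelc, 2002]. Our resampling rule resembles Jefferson's apportionment method [Balinski and Young, 1982]. The trimming function is a one-sided form of resilience [Steinhardt et al., 2018]. Our lower bounds use random perturbations and a diagonal construction in the tradition of Devroye [1982].

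### 1.2 Problem Statement

There are $r\ge2$ systems and $s\ge0$ constraints. A *simulator* consists of Borel maps $f_i=(f_{i0},\dots,f_{is}):[0,1)\to\mathbb R^{s+1}$. For a uniform input $U$, the output $X_i=f_i(U)$ has law $P_i$ and means $h_i=EX_{i0}$ and $g_{ij}=EX_{ij}$. Any simulation driven by a sequence of independent uniform variables has this form, because the binary digits of $U$ can be divided among them. Given thresholds $\gamma_j$, we seek

$$\text{Problem }P:\qquad \arg\min_i\ h_i\quad\text{s.t.}\quad g_{ij}\ge\gamma_j,\quad j=1,\dots,s.$$

A *run* evaluates one system at one chosen input. For each $n$, a *procedure* chooses runs using earlier outputs and its own randomness, and then returns a system or "none." It has *allocation* $\boldsymbol\alpha\in(0,\infty)^r$ if it runs system $i$ at most $\alpha_in$ times. Its budget is at most $n$ when $\sum_i\alpha_i=1$. Every procedure with budget $n$ has allocation $(1,\dots,1)$.

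A procedure is *one-stage* if it chooses all runs before seeing any output. The false selection event $FS$ occurs when the procedure does not return the solution of Problem $P$.

### 1.3 Organization

Section 2 lists the contributions, and Section 3 gives notation and assumptions. Section 4 proves super-exponential decay. Section 5 states the converse bounds and sampling laws. Section 6 gives two variants of the procedure, Section 7 gives examples, and Section 8 concludes. The Appendix contains the proofs for Section 5.

## 2. Contributions

Our selection results assume finite means and no ties, as stated in Assumption 1.

**C.1** We give an explicit procedure with $n^{-1}\log P\{FS\}\to-\infty$ for every simulator (Theorem 2). It needs no tail, smoothness, or independence assumption, and it may divide the budget equally.

**C.2** Under independence within systems and a range condition, we prove a worst-case converse for every consistent procedure with a given allocation (Theorem 3). The bounds match up to a factor $6$ in the gaps and $48(s+1)$ in the budget. Under the range condition alone, no prescribed super-exponential speed holds for all simulators (Theorem 4).

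**C.3** Under independence within systems, we determine the exact best worst-case rate over all one-stage designs and consistent selection rules (Theorem 5). One heavy tail can make it zero. Two stages already suffice for super-exponential decay (Proposition 1).

## 3. Preliminaries

### 3.1 Notation and Conventions

We write $|A|$ for Lebesgue measure, $x_+=\max(x,0)$, and $\min\emptyset=\infty$. The solution of Problem $P$ is system 1. Let $\Delta_i=(h_i-h_1)_+$ and $\mathcal C_I^i=\{j:g_{ij}<\gamma_j\}$.

**Consistency.** System $i$ is *refuted* if it is infeasible, or if some system $k$ has $h_k<h_i$ and $g_{kj}>\gamma_j$ for all $j$. A procedure is *consistent* if, for every simulator with finite means, its probability of returning a refuted system tends to zero.

**Roughness.** Divide $[0,1)$ into $m$ equal intervals, called *cells*. For an integrable scalar function $f$, let $\phi_k$ be its mean on cell $k$, and let $\sigma_k$ be the mean of $|f-\phi_k|$ there. Define

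$$\omega(f,m)=\frac1m\sum_{k=1}^m\sigma_k .$$

Averaging over cells is a contraction in $L^1$, so

$$|\omega(f,m)-\omega(f',m)|\le2\|f-f'\|_1. \tag{1}$$

Approximation by uniformly continuous functions shows that $\omega(f,m)\to0$ for every integrable $f$. By (1), the convergence is uniform on compact subsets of $L^1$.

**Trimming.** Let $f(U)$ have mean $\mu$ and quantile function $q$. Deleting the lowest fraction $t$ of its distribution raises the mean by

$$\beta(t)=\frac1{1-t}\int_t^1q(p)\,dp-\mu,\qquad 0\le t<1.$$

This function is continuous and nondecreasing, with $\beta(0)=0$. For $d>0$, define the *trimming function*

$$\tau(d)=\sup\{t<1:\beta(t)\le d\}\in(0,1].$$

For $d<0$, apply this definition to $-f$ and $|d|$. Set $\tau(0)=0$. For $d>0$,

$$\int_A(\mu-f)\le d\ \text{ whenever }|A|\le\tau(d),\qquad\quad \tau(d)\,\|f-\mu\|_1\le2d. \tag{2}$$

For the first inequality, the integral equals $\int_{A^c}(f-\mu)$. This is at most $(1-|A|)\beta(|A|)$ if $|A|<1$, and it is zero otherwise. For the second, let $A$ be the lowest fraction $\tau(d)$ of the set $\{f<\mu\}$. We write $\tau_{ij}$ for the trimming function of $X_{ij}$.

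**The selection functional.** Suppose that shifting the mean of $X_{ij}$ by $d$ has cost $R_{ij}(d)\in[0,\infty]$, with $R_{ij}(0)=0$. Define

$$
\begin{aligned}
z(\boldsymbol\alpha;R)=\min\Big(&\min_{1\le j\le s}\alpha_1R_{1j}(\gamma_j-g_{1j}),\\
&\min_{i\ne1}\Big[\inf_{0\le d\le\Delta_i}\big(\alpha_1R_{10}(d)+\alpha_iR_{i0}(d-\Delta_i)\big)+\alpha_i\sum_{j\in\mathcal C_I^i}R_{ij}(\gamma_j-g_{ij})\Big]\Big).
\end{aligned}\tag{3}
$$

With centered Cramér rate functions as costs, this is the rate derived by Hunter and Pasupathy [2013].

### 3.2 Assumptions

**Assumption 1.** *All means are finite, and Problem $P$ has solution 1. Moreover, $h_i\ne h_1$ for $i\ne1$, and $g_{ij}\ne\gamma_j$ for all $i,j$.*

The next two assumptions are needed only for the results of Section 5.

**Assumption 2.** *For each $i$, the outputs $X_{i0},\dots,X_{is}$ are independent.*

**Assumption 3.** *Each $X_{ij}$ with $j\ge1$ falls strictly on each side of $\gamma_j$ with positive probability. Each $X_{i0}$ falls below $\min_kh_k$ with positive probability and above $\max_kh_k$ with positive probability.*

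## 4. Decay of the Probability of False Selection

### 4.1 Estimating One Mean

Algorithm 1 takes one observation per cell and then rechecks the cells that influence the average most. A false value can have a large effect only if it survives many checks.

**Algorithm 1** Estimating $\mu=\int f$ with $2m$ runs

1. Run $f$ at an independent uniform input in each cell $k$. Let $v_k$ be the output, and set $N_k=1$.
2. Let $c$ be a median of these $m$ outputs, and keep it fixed.
3. Repeat the following $m$ times.
   - Choose a cell $k$ maximizing $|v_k-c|/N_k$.
   - Run $f$ at a fresh uniform input in that cell, obtaining $y$.
   - Replace $v_k$ by the median of $c,v_k,y$, and increase $N_k$ by one.
4. Return $\hat\mu=m^{-1}\sum_kv_k$.

At all times, $v_k$ is the point nearest to $c$ in the smallest interval containing the outputs of cell $k$. In particular, $v_k$ lies between $c$ and each of those outputs.

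For the analysis, fix tolerances $\delta_k\ge0$ with average $\delta$. A run in cell $k$ is *deviant* if its output differs from $\phi_k$ by more than $\delta_k$. The following lemma is deterministic and places no bound on the size of deviant outputs.

**Lemma 1.** *Suppose that at most $\varepsilon m$ runs are deviant, where $\varepsilon\le1/4$. Let $\mathcal K$ be the set of cells containing a deviant run, and let $D=\|f-\mu\|_1$. Then*

$$\hat\mu-\mu\le\frac1m\sum_{k\in\mathcal K}(\mu-\phi_k)_++6\varepsilon D+4\delta .$$

*Proof.* At least $m/4$ of the initial runs are nondeviant and have output at least $c$. In each of their cells, $c-\mu\le(\phi_k-\mu)_++\delta_k$. The average of $(\phi_k-\mu)_+$ over all cells is at most $D/2$. Summing, and arguing symmetrically, gives

$$|c-\mu|\le2D+4\delta .$$

Hence the numbers $W_k=|\phi_k-c|+\delta_k$ have average at most $3D+5\delta$.

Let $\kappa$ be the final value of $\max_k|v_k-c|/N_k$. This maximum never increases, so every cell chosen in Step 3 has $|v_k-c|\ge\kappa N_k$ when it is chosen. Suppose that $\kappa>0$, and divide the runs of Step 3 into two kinds.

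If the chosen cell already has a nondeviant run, then $|v_k-c|\le W_k$, so $N_k\le W_k/\kappa$. Successive runs in a cell have distinct positive values of $N_k$. Cell $k$ therefore receives at most $W_k/\kappa$ runs of this kind.

Otherwise, the preceding run in the chosen cell was deviant. There are at most $\varepsilon m$ runs of this second kind. Thus $m\le\varepsilon m+\sum_kW_k/\kappa$, and

$$\kappa\le\frac1{(1-\varepsilon)m}\sum_kW_k. \tag{4}$$

This also holds if $\kappa=0$. It gives $\kappa\le\frac43(3D+5\delta)$.

The final values satisfy

$$
v_k-\phi_k\le
\begin{cases}
\delta_k,&\text{if no run in cell $k$ is deviant},\\
(c-\phi_k)_++\delta_k,&\text{if some but not all are deviant},\\
(c-\phi_k)_++\kappa N_k,&\text{if all are deviant}.
\end{cases}
$$

The counts $N_k$ in the last case sum to at most $\varepsilon m$, and $\mathcal K$ has at most $\varepsilon m$ elements. Averaging yields

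$$\hat\mu-\mu\le\delta+\frac1m\sum_{k\in\mathcal K}(\mu-\phi_k)_++\varepsilon|c-\mu|+\varepsilon\kappa .$$

The last two terms total at most $6\varepsilon D+\frac{32}3\varepsilon\delta\le6\varepsilon D+3\delta$. ∎

We next choose tolerances that make deviant runs unlikely in every cell, including cells where $f$ is irregular.

**Lemma 2.** *Let $\omega=\omega(f,m)$ and $\delta,\varepsilon>0$. There are tolerances with average $\delta$ having the following property. If at most $2m$ runs are made, each at a fresh uniform input in a cell chosen using the past, then*

$$P\{\text{more than }\varepsilon m\text{ runs are deviant}\}\le\Big(\frac{2e\,\omega}{\varepsilon\delta}\Big)^{\varepsilon m}.$$

*Proof.* If $\omega=0$, take $\delta_k=\delta$. Almost surely no run is deviant.

Otherwise, take $\delta_k=\delta\sigma_k/\omega$. By Markov's inequality, each run is deviant with conditional probability at most $p=\omega/\delta$. The number $N$ of deviant runs therefore satisfies $Ee^{\lambda N}\le\exp(2mp(e^\lambda-1))$ for $\lambda\ge0$. If $\varepsilon\ge2p$, apply Chernoff's bound with $e^\lambda=\varepsilon/(2p)$. If $\varepsilon<2p$, the claimed bound exceeds one. ∎

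**Theorem 1.** *Let $f$ be integrable, let $d\ne0$, and put $t=\tau(d/3)$. For every $m$, Algorithm 1 satisfies*

$$P\Big\{\frac{\hat\mu-\mu}{d}\ge1\Big\}\le\Big(\frac{1044\,\omega(f,m)}{t\,|d|}\Big)^{tm/12}.$$

*Consequently, $m^{-1}\log P\{|\hat\mu-\mu|\ge d\}\to-\infty$ for every $d>0$.*

*Proof.* By symmetry, assume that $d>0$. Take $\varepsilon=t/12$ and $\delta=d/16$, and suppose that at most $\varepsilon m$ runs are deviant.

The first term in Lemma 1 is $\int_A(\mu-f)$, where $A$ is the union of the cells in $\mathcal K$ with $\phi_k<\mu$. Since $|A|\le t$, this term is at most $d/3$ by (2). The second term equals $tD/2$, which is also at most $d/3$ by (2). The third is $d/4$. Thus $\hat\mu-\mu<d$.

Lemma 2 gives the bound, since $384e<1044$. The limit follows from $\omega(f,m)\to0$. ∎

### 4.2 Selecting a System

**Algorithm 2** Selection with allocation $\boldsymbol\alpha$

1. Set $m_i=\lfloor\alpha_in/(2s+2)\rfloor$.
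2. Apply Algorithm 1 independently to each $f_{ij}$, using $m_i$ cells. Call the estimates $\hat H_i$ and $\hat G_{ij}$.
3. Among systems with $\hat G_{ij}\ge\gamma_j$ for all $j$, return one with the smallest $\hat H_i$. If there is no such system, return "none."

The procedure is consistent by Theorem 1. Write $\omega_n=\max_{i,j}\omega(f_{ij},m_i)$, so that $\omega_n\to0$. Let $\bar\tau_{ij}(d)=\tau_{ij}(d/6)$.

**Theorem 2.** *Under Assumption 1, $z(\boldsymbol\alpha;\bar\tau)>0$. There is a constant $C$, depending only on the output laws and thresholds, such that Algorithm 2 satisfies*

$$P\{FS\}\le(2r+s)\,(C\omega_n)^{\,n\,z(\boldsymbol\alpha;\bar\tau)/(48(s+1))}$$

*whenever all $m_i\ge1$ and $C\omega_n\le1$. In particular, for every allocation and every simulator satisfying Assumption 1,*

$$\lim_{n\to\infty}\frac1n\log P\{FS\}=-\infty .$$

*Proof.* Every $i\ne1$ has $\Delta_i>0$ or a violated constraint. Trimming functions are positive away from zero and nondecreasing in $|d|$ on each side. In any split of a positive $\Delta_i$, one part is at least $\Delta_i/2$. Hence every term of $z(\boldsymbol\alpha;\bar\tau)$ is positive.

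A false selection requires that system 1 appear infeasible, or that another system appear feasible and no worse. The estimates are independent, so

$$P\{FS\}\le\sum_jP\{\hat G_{1j}<\gamma_j\}+\sum_{i\ne1}P\{\hat H_i\le\hat H_1\}\prod_{j\in\mathcal C_I^i}P\{\hat G_{ij}\ge\gamma_j\}.$$

If $\Delta_i=0$, bound the objective factor by one. Otherwise, bound it by

$$P\{\hat H_1-h_1\ge\Delta_i/2\}+P\{\hat H_i-h_i\le-\Delta_i/2\}.$$

Apply Theorem 1 to each probability, and let $C$ be the largest of the resulting constants $1044/(t|d|)$. We have $m_i\ge\alpha_in/(4s+4)$ and $\tau_{ij}(d/3)\ge\bar\tau_{ij}(d)$. The two objective terms involve $\alpha_1\bar\tau_{10}(\Delta_i)$ and $\alpha_i\bar\tau_{i0}(-\Delta_i)$. These are the endpoint values in the infimum in (3), so each is at least that infimum.

Each of the at most $2r+s$ resulting terms is therefore bounded by the stated power of $C\omega_n$. The limit follows from $\omega_n\to0$. ∎

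## 5. Optimal Sampling Laws

We now fix the output laws $P_1,\dots,P_r$ and vary the simulator that produces them. The converse bounds hold even for procedures designed with knowledge of these laws.

### 5.1 Sequentially Chosen Inputs

Theorem 3 shows that both the factor $\log(1/\omega_n)$ and the trimming functions are unavoidable.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Fix a consistent procedure with allocation $\boldsymbol\alpha$, and let $\zeta>z(\boldsymbol\alpha;\tau)$. For every sufficiently small $\omega>0$, and then for all sufficiently large $n$, some simulator with the given output laws satisfies*

$$\omega_n\le\omega\qquad\text{and}\qquad P\{FS\}\ge\omega^{\zeta n}.$$

*Proof.* See the Appendix. ∎

Consider the worst case over simulators with the given laws and $\omega_n\le\omega$. Let $n\to\infty$ and then $\omega\to0$. By Theorems 2 and 3, the best achievable coefficient of $n\log(1/\omega)$ in $-\log P\{FS\}$ lies between

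$$\frac{z(\boldsymbol\alpha;\bar\tau)}{48(s+1)}\qquad\text{and}\qquad z(\boldsymbol\alpha;\tau).$$

Both bounds are infima of linear functions of $\boldsymbol\alpha$, so maximizing either one over the simplex is a concave program.

The simulator in Theorem 3 may depend on $n$. The next theorem uses a single simulator and shows that the limit in Theorem 2 cannot be replaced by a prescribed speed.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, and let $A_n/n\to\infty$. For every consistent procedure with budget $n$, some simulator with the given output laws has $P\{FS\}\ge e^{-A_n}$ for infinitely many $n$.*

*Proof.* See the Appendix. ∎

### 5.2 Inputs Fixed in Advance

Define the tail exponents

$$\theta_{ij}^\pm=\sup\{\theta\ge0:Ee^{\pm\theta X_{ij}}<\infty\}\in[0,\infty].$$

Let $L_{ij}(d)=\theta_{ij}^+d$ for $d>0$ and $L_{ij}(d)=\theta_{ij}^-|d|$ for $d<0$. With $0\cdot\infty=0$, the functional (3) becomes

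$$z(\boldsymbol\alpha;L)=\min\Big(\min_j\alpha_1\theta_{1j}^-(g_{1j}-\gamma_j),\ \min_{i\ne1}\Big[\Delta_i\min(\alpha_1\theta_{10}^+,\alpha_i\theta_{i0}^-)+\alpha_i\sum_{j\in\mathcal C_I^i}\theta_{ij}^+(\gamma_j-g_{ij})\Big]\Big).$$

Call $\liminf_n(-n^{-1}\log P\{FS\})$ the *rate*. The *stratified procedure* runs system $i$ at one independent uniform input in each of $\lfloor\alpha_in\rfloor$ cells, and selects using sample means.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold.*

*(i) The stratified procedure is consistent, and it has rate at least $z(\boldsymbol\alpha;L)$ at every simulator with the given output laws.*

*(ii) Every consistent one-stage procedure with allocation $\boldsymbol\alpha$ has rate at most $z(\boldsymbol\alpha;L)$ at some simulator with those laws.*

*Proof.* See the Appendix. ∎

When the tail exponents are finite and positive, the optimal one-stage allocation therefore solves a linear program. When a relevant exponent vanishes, even adaptive allocation does not help.

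**Corollary 1.** *Suppose that Assumptions 1 and 2 hold. Suppose also that $\theta_{1j}^-=0$ for some $j\ge1$, or that $\theta_{10}^+=0$ and another system is feasible. Let a consistent procedure draw a list of $n$ inputs for each system in advance, and choose its runs adaptively from these lists. Then its rate is zero at some simulator with the given output laws.*

*Proof.* A one-stage procedure with allocation $(1,\dots,1)$ can evaluate all the lists and imitate the given procedure. Apply Theorem 5(ii), noting that $z((1,\dots,1);L)=0$. ∎

The corollary covers independent replications, common random numbers, antithetic variates, Latin hypercubes, and quasi-Monte Carlo points. It permits any estimator that keeps the procedure consistent.

## 6. Implementation and Extension

### 6.1 A Two-Stage Estimator

One round of feedback suffices for super-exponential decay, so the runs can be made in two parallel batches. Assume that $f\ge0$. For general $f$, estimate the positive and negative parts separately.

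**Algorithm 3** Estimating $\mu$ in two stages

1. Run $f$ at an independent uniform input in each of $m$ cells, obtaining $y_1,\dots,y_m$.
2. For each integer $l\ge1$, set $T_l=\infty$ if $m^{-1}\sum_ky_k\le2^l$. Otherwise, choose $T_l$ with $m^{-1}\sum_k\min(y_k,T_l)=2^l$.
3. Make $\sum_{l\ge1}\lfloor4^{-l}\min(y_k,T_l)\rfloor$ further runs at fresh uniform inputs in cell $k$. Let $v_k$ be the smallest of all outputs from that cell.
4. Put $Z_l=m^{-1}\sum_k\min(v_k,T_l)$. Return $Z_l$ for the first $l$ with $Z_l\le2^{l-1}$.

Step 3 uses at most $\sum_l2^{-l}m=m$ runs.

**Proposition 1.** *For every integrable $f\ge0$ and every $d>0$, the output $\hat\mu$ of Algorithm 3 satisfies $m^{-1}\log P\{|\hat\mu-\mu|\ge d\}\to-\infty$. Hence, under Assumption 1, a two-stage procedure attains the limit in Theorem 2.*

*Proof.* Fix $l_0$ with $2^{l_0-1}\ge\mu+1$. Take $\delta\le1/4$ and $\varepsilon\le4^{-l_0}/2$, and suppose that at most $\varepsilon m$ runs are deviant.

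The total number $N_k$ of runs in cell $k$ is at least $4^{-l}\min(y_k,T_l)$ for every $l$. A cell with a nondeviant run has $v_k\le\phi_k+\delta_k$. In the other cells, $\min(v_k,T_l)\le4^lN_k$, and their counts sum to at most $\varepsilon m$. Thus

$$Z_l\le\mu+\delta+4^l\varepsilon .$$

The returned index $l$ is therefore at most $l_0$, and $\hat\mu\le\mu+\delta+4^{l_0}\varepsilon$.

If $T_l$ is finite at the returned index, then

$$1\le2^{l-1}\le\frac1m\sum_k\big[\min(y_k,T_l)-\min(v_k,T_l)\big]\le2\delta+\varepsilon T_l .$$

The last inequality holds because a cell without deviant runs contributes at most $2\delta_k$, and any other cell contributes at most $T_l$. Hence $T_l\ge1/(2\varepsilon)$ in all cases. Keeping only the cells without deviant runs, and using Jensen's inequality, gives

$$\hat\mu\ge\mu-\delta-\int\Big(f-\frac1{2\varepsilon}\Big)_+-\sup_{|A|\le\varepsilon}\int_Af .$$

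By integrability, both error bounds are less than $d$ for sufficiently small fixed $\delta$ and $\varepsilon$. Lemma 2 proves the first claim. Under Assumption 1, a false selection requires one of finitely many estimates to err by a fixed positive amount, which proves the second. ∎

### 6.2 Compact Sets of Systems

The resampling argument also applies to function-valued output. Let $f$ take values in a separable Banach space. Modify Algorithm 1 by letting $v_k$ be an output of least norm from cell $k$, and by choosing a cell that maximizes $\|v_k\|/N_k$.

**Proposition 2.** *If $f$ is Borel and $\int\|f\|<\infty$, then $m^{-1}\log P\{\|\hat\mu-\mu\|\ge d\}\to-\infty$ for every $d>0$.*

*Proof.* Lemma 2 and the convergence $\omega(f,m)\to0$ hold with norms in place of absolute values. Suppose that at most $\varepsilon m$ runs are deviant. The counting argument for (4) applies with $c=0$ and $W_k=\|\phi_k\|+\delta_k$.

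In the three cases of Lemma 1, $\|v_k-\phi_k\|$ is at most $\delta_k$, $2\|\phi_k\|+\delta_k$, and $\|\phi_k\|+\kappa N_k$, respectively. Therefore

$$\|\hat\mu-\mu\|\le\delta+2\sup_{|A|\le\varepsilon}\int_A\|f\|+\frac{\varepsilon}{1-\varepsilon}\Big(\int\|f\|+\delta\Big).$$

Choose $\delta$ and $\varepsilon$ so that this is less than $d$, and apply Lemma 2. ∎

For example, suppose that one run reveals the sample objective and constraints as continuous functions on a compact decision set, and that their supremum norms are integrable. The algorithm retains $m$ equally weighted scenarios. For any fixed tolerance, their averages approximate all the expected functions uniformly, except with super-exponentially small probability.

## 7. Examples

**Example 1.** Let $r=2$ and $s=0$, with $f_{10}(u)=(1-u)^{-1/2}$ and $f_{20}\equiv3$. System 1 has mean $2$ and infinite variance. Its sample mean over $m$ runs exceeds $3$ whenever one input lies within $(3m)^{-2}$ of $1$. With independent or stratified inputs, the probability of false selection is therefore at least of order $1/m$.

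The last cell contributes at most $4/\sqrt m$ to $\omega(f_{10},m)$. By monotonicity, the others together contribute at most $1/\sqrt m$. Also, $\beta(t)=2(1-t)^{-1/2}-2$, so $\tau(1/3)=13/49$. Theorem 1 shows that Algorithm 1, with $2m$ runs of system 1, achieves

$$P\{FS\}\le\exp\Big(-\Big(\frac{13}{1176}-o(1)\Big)m\log m\Big).$$

**Example 2.** Let there be one Bernoulli constraint with threshold $\gamma\in(0,1)$ and means $g_i\in(0,1)$. Suppose that every system other than 1 is infeasible and has a smaller objective value. The relevant trimming fractions are

$$t_1=\frac{g_1-\gamma}{1-\gamma},\qquad t_i=\frac{\gamma-g_i}{\gamma}\quad(i\ne1).$$

Thus $z(\boldsymbol\alpha;\tau)=\min_i\alpha_it_i$, which is maximized by $\alpha_i\propto1/t_i$. The trimming law allocates to infeasible systems in inverse proportion to their gaps. For small gaps, the law for independent replications uses inverse squared gaps.

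## 8. Summary and Concluding Remarks

When inputs can be chosen adaptively, finite means and the absence of ties give super-exponential decay of the probability of false selection. Under the assumptions of Section 5, the constrained functional of Hunter and Pasupathy still describes what is achievable. Its costs are tail exponents for one-stage designs, and trimming fractions for sequential designs up to the stated factors.

Three limitations deserve comment.

(i) The procedures must be able to sample within a cell of the input space. They do not apply when only independent outputs are available, and they do not contradict the optimality results for that setting.

(ii) The bounds are informative only when $\omega_n$ is small. With many influential inputs, this can require a very large budget, and before then Algorithm 1 can be substantially biased. If the output has finite standard deviation $\sigma$, each run may be replaced by the average of $b$ independent runs in the same cell. The proof of Theorem 1 then applies with $\min(\omega(f,m),\sigma/\sqrt b)$ in place of $\omega(f,m)$, at $b$ times the cost.

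(iii) Theorems 2 and 3 concern a fixed allocation and leave a gap in the constants. We have not determined the exact sequential law, or the best rate when the allocation must also be learned.

## Appendix

### A.1 Useful Results

Our converse bounds alter a simulator on a small, finely scattered set, so that it can imitate a simulator with a different solution.

For each system, fix a countable mixture $P_i=\sum_\ell p_i(\ell)P_i^\ell$ with all $p_i(\ell)>0$. Choose Borel maps $F_i^\ell$ that send a uniform variable to the law $P_i^\ell$. Split the binary digits of an input $u$ into odd and even positions, producing two points $x,\xi$ of the circle $[0,1)$. They are independent and uniform when $u$ is uniform.

A *labelling* $a=(a_1,\dots,a_r)$ consists of Borel maps from the circle to the labels. It defines the simulator

$$f_i^a(u)=F_i^{a_i(x)}(\xi).$$

Call $a$ *exact* if each $a_i(x)$ has law $p_i$ for uniform $x$. The simulator $f^a$ then has output laws $P_1,\dots,P_r$.

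Given labellings $a,b$ and $\rho\in(0,1/2]$, define the *price* of a run of system $i$ at the point $x$ to be

$$\log\frac1{\rho\,p_i(b_i(x))}\quad\text{if }b_i(x)\ne a_i(x),\qquad\qquad2\rho\quad\text{otherwise}.$$

**Lemma 3.** *Fix a consistent procedure with some allocation, a number $\rho\in(0,1/2]$, and a finite measure $\nu$ on the circle with total mass $\|\nu\|$. For $w\in[0,1)$, let $a^w,b^w$ be labellings that are jointly Borel in $(w,x)$. Suppose that, for every $w$:*

- *$a^w$ is exact;*
- *$f^{b^w}$ has finite means, and system 1 is refuted under it;*
- *$a^w=b^w$ at every atom of $\nu$.*

*Run the procedure on $f^{b^w}$ with $w$ uniform, and let $\Pi$ be the total price of its runs. Suppose that $E\Pi\le\zeta'n$ for all $n$, and let $\zeta>\zeta'$.*

*Then, for all sufficiently large $n$, there are a value $w$ and an exact labelling $\tilde a$ such that $P\{FS\}\ge2e^{-\zeta n}$ under $f^{\tilde a}$, and*

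$$\nu\{\tilde a\ne a^w\}\le2r\rho\|\nu\|,\qquad\|f_{ij}^{\tilde a}-f_{ij}^{a^w}\|_1\le2\rho E|X_{ij}|\quad\text{for all }i,j.$$

*Proof.* Let $\mathcal E$ be the event that system 1 is not returned. Consistency and dominated convergence give $P(\mathcal E)\to1$. For $\zeta'<\zeta''<\zeta$, Markov's inequality gives $P\{\Pi\le\zeta''n\}\ge1-\zeta'/\zeta''$. Hence, for all large $n$, some $w$ satisfies

$$E[e^{-\Pi}\mathbf 1_{\mathcal E}\mid w]\ge4e^{-\zeta n}. \tag{5}$$

Fix such $n$ and $w$, and write $a=a^w$ and $b=b^w$.

Divide the circle into $M$ equal arcs. For each system $i$ and arc $J$, draw independent uniform variables $V,V'$ and perform two steps.

First, for $x\in J$, let $\psi(x)$ be the fraction of $J\cap\{a_i=a_i(x)\}$ lying to the left of $x$. Put $\psi(x)=0$ if that set is null. Mark $x$ if it is not an atom of $\nu$ and $(\psi(x)+V)\bmod1<\rho$. This marks exactly a fraction $\rho$ of each label class in $J$. Each point other than an atom is marked with probability $\rho$.

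Second, let $\psi'(x)$ be the fraction of the marked part of $J$ lying to the left of $x$. Fix a map $\pi_i$ sending a uniform variable to the law $p_i$. Give each marked point the label $\pi_i((\psi'(x)+V')\bmod1)$, and keep all other labels.

Call the result $\tilde a$. On the whole marked set of system $i$, both the old and the new labels have law $p_i$. Thus every realization of $\tilde a$ is exact and satisfies the $L^1$ bound.

At each point, the probability that $\tilde a_i(x)=b_i(x)$ is at least $e^{-\text{price}}$, since $1-\rho\ge e^{-2\rho}$. These events are independent for different pairs of system and arc.

Fix the procedure's internal randomness, and consider its execution on $f^b$. For large $M$, its distinct points $x$ lie in distinct arcs. With probability at least $e^{-\Pi}$, the labelling $\tilde a$ then agrees with $b$ at every run, and the two executions coincide. Repeated points only decrease $e^{-\Pi}$, so they do not affect this bound. By Fatou's lemma and (5), the expectation over $\tilde a$ of $P\{FS\}$ has lower limit at least $4e^{-\zeta n}$ as $M\to\infty$.

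Finally, the $\nu$-measure of each system's marked set has mean at most $\rho\|\nu\|$. Its variance is at most $\sum_J\nu_0(J)^2$, where $\nu_0$ is the nonatomic part of $\nu$. This sum tends to zero. By Chebyshev's inequality, the required bound on $\nu\{\tilde a\ne a\}$ holds with probability tending to one. For large $M$, some realization therefore has all the stated properties. ∎

The next lemma combines infinitely many such alterations into one simulator.

**Lemma 4.** *Fix a procedure with some allocation, and numbers $B_{k,n}>0$. Suppose that the following holds for every $k$, exact labelling $a$, finite measure $\nu$, and $\eta>0$. For all sufficiently large $n$, some exact $\tilde a$ has $\nu\{\tilde a\ne a\}\le\eta$ and $P\{FS\}\ge2B_{k,n}$ at index $n$.*

*Then there are an exact labelling and indices $n_1<n_2<\cdots$ such that $P\{FS\}\ge B_{k,n_k}$ at index $n_k$, for every $k$.*

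*Proof.* Start from any exact $a^0$. Once $a^l$ and $n_l$ are chosen, let $\nu_l(A)$ be the expected number of runs with $x\in A$ when the procedure is applied to $f^{a^l}$ at index $n_l$. Obtain $a^k$ and $n_k>n_{k-1}$ from $a^{k-1}$ by applying the hypothesis with

$$\nu=\text{Lebesgue measure}+\sum_{1\le l<k}\frac{\nu_l}{B_{l,n_l}},\qquad\eta=2^{-k}.$$

Let $a(x)$ be the eventual value of $a^k(x)$ where this exists, and let $a(x)=a^0(x)$ elsewhere. The set $\{a\ne a^l\}$ is contained in $\bigcup_{k>l}\{a^k\ne a^{k-1}\}$. Its Lebesgue measure is at most $2^{-l}$ for every $l$, so $a$ is exact.

Its $\nu_l$-measure is at most $B_{l,n_l}$. With the same internal randomness, the executions on $f^a$ and $f^{a^l}$ at index $n_l$ therefore differ with probability at most $B_{l,n_l}$. Subtracting this from $2B_{l,n_l}$ proves the claim. ∎

### A.2 Proofs of Theorems 3–5

*Proof of Theorem 3.* Choose a term of $z(\boldsymbol\alpha;\tau)$, including a split of $\Delta_i$ when $\Delta_i>0$, whose value is below $\zeta$. This specifies a shift $d_{ij}$ and a direction for certain outputs. Assumption 3 gives $\tau_{ij}(d_{ij})<1$.

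For those outputs choose $t_{ij}\in(\tau_{ij}(d_{ij}),1)$, and for all others put $t_{ij}=0$, so that $\sum_{i,j}\alpha_it_{ij}<\zeta$. Trim a fraction $t_{ij}$ from the appropriate tail of each output, and let $P_i^0$ be the product of the resulting laws. Each selected mean moves strictly beyond its specified shift, and the other means are unchanged. By Assumption 1, system 1 is refuted under these laws.

Assumption 2 gives a mixture

$$P_i=(1-t_i)P_i^0+t_iP_i^1,\qquad t_i=1-\prod_j(1-t_{ij})\le\sum_jt_{ij}.$$

Omit label 1 when $t_i=0$. Let $b^w$ be identically zero. Let $a_i^w$ equal one on the arc of length $t_i$ starting at $w$, and zero elsewhere.

Take $\nu=0$ and $\rho=\omega/(8\max_{i,j}E|X_{ij}|)$. The execution on $f^{b^w}$ does not depend on $w$. Each run of system $i$ therefore falls in its arc with probability $t_i$, and

$$\frac{E\Pi}{n}\le\sum_i\alpha_i\Big(2\rho+t_i\log\frac1{\rho(1-t_i)}\Big).$$

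For small $\omega$, the right side is strictly below $\zeta\log(1/\omega)$. For all large $n$, Lemma 3 then gives an exact labelling with $P\{FS\}\ge\omega^{\zeta n}$. Each coordinate of its simulator is within $\omega/4$ of $f_{ij}^{a^w}$ in $L^1$.

The map $w\mapsto f_{ij}^{a^w}$ is continuous from the circle to $L^1$, so its image is compact. Thus $\omega(f_{ij}^{a^w},m_i)\le\omega/2$ for all $w$ once $n$ is large. Inequality (1) gives $\omega_n\le\omega$. ∎

*Proof of Theorem 4.* If $s\ge1$, let $P_1^0$ be $P_1$ conditioned on $X_{11}<\gamma_1$. If $s=0$, condition instead on $X_{10}>h_2$. Let label 1 represent the complementary event, and give every other system a single label. Assumption 3 ensures that $p_1(0)>0$.

Given an exact $a$, a finite measure $\nu$, and $\eta>0$, choose $\rho\in(0,1/2]$ with $2r\rho\|\nu\|\le\eta$. Let $b_1=0$ except at the atoms of $\nu$, where $b_1=a_1$. System 1 is refuted under $f^b$.

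Every price is bounded by a constant independent of $n$. Apply Lemma 3 with labellings that do not depend on $w$. For some finite $\zeta$ and all large $n$, it gives an exact $\tilde a$ with $\nu\{\tilde a\ne a\}\le\eta$ and

$$P\{FS\}\ge2e^{-\zeta n}\ge2e^{-A_n}.$$

Lemma 4 with $B_{k,n}=e^{-A_n}$ completes the proof. ∎

*Proof of Theorem 5(i).* A stratified mean of $f$ has expected absolute error at most $\omega(f,m)$. This proves consistency.

Let $Y$ be an integrable function of the input with $EY=0$ and $Ee^Y<\infty$. Its stratified mean $\bar Y$ over $m$ cells satisfies

$$\frac1m\log Ee^{m\bar Y}=\int\log E[e^Y\mid\text{cell}]\ \longrightarrow\ 0. \tag{6}$$

Indeed, the integrand converges in measure to $Y$. It lies between $E[Y\mid\text{cell}]$ and $E[e^Y\mid\text{cell}]$, which both converge in $L^1$, so it is uniformly integrable.

Now let $m=\lfloor\alpha_in\rfloor$, and suppose instead that the centered function $Y$ has $Ee^{cY/\alpha_i}<\infty$ for some $c>1$. Apply (6) to $cY/\alpha_i$. Since $n\alpha_i/(cm)\le1$ eventually, Jensen's inequality gives

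$$Ee^{n\bar Y}\le e^{o(n)}. \tag{7}$$

Fix $i\ne1$. Choose multipliers $0\le\lambda_0<\min(\alpha_1\theta_{10}^+,\alpha_i\theta_{i0}^-)$ and $0\le\lambda_j<\alpha_i\theta_{ij}^+$ for $j\in\mathcal C_I^i$. Set a multiplier to zero if its upper limit is zero, and set $\lambda_0=0$ if $\Delta_i=0$. If system $i$ appears feasible and no worse than system 1, then the stratified means satisfy

$$\lambda_0(\hat H_1-\hat H_i)+\sum_{j\in\mathcal C_I^i}\lambda_j(\hat G_{ij}-\gamma_j)\ge0 .$$

By Assumption 2, (7) applies to each system's centered contribution to this sum. The two systems are sampled independently. Chernoff's bound shows that the event has rate at least

$$\lambda_0\Delta_i+\sum_{j\in\mathcal C_I^i}\lambda_j(\gamma_j-g_{ij}).$$

Taking the supremum over the multipliers gives the term for system $i$ in $z(\boldsymbol\alpha;L)$. The same argument with one multiplier treats $\{\hat G_{1j}<\gamma_j\}$. A union bound completes the proof. ∎

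*Proof of Theorem 5(ii).* Write $z=z(\boldsymbol\alpha;L)$, and assume that $z<\infty$. Fix $\zeta>z$. Choose a minimizing term, assigning any objective shift entirely to the system for which it is cheaper.

Slightly enlarge its shifts. This gives a list of outputs $(i,j)$, directions, and distances $d_{ij}>0$ such that making the shifts refutes system 1 and

$$\sum_{(i,j)}\alpha_i\theta_{ij}d_{ij}<\zeta .$$

Here $\theta_{ij}$ is the finite tail exponent in the specified direction. By Assumption 1, the refutation persists under sufficiently small further changes in the means.

Use as labels the unit cubes of positive probability, with $P_i^\ell$ equal to $P_i$ conditioned on $\ell+[0,1)^{s+1}$ for $\ell\in\mathbb Z^{s+1}$. The Cauchy–Hadamard formula gives

$$\theta_{ij}^\pm=\liminf_{y\to\infty}-\frac1y\log P\{\lfloor X_{ij}\rfloor=\pm y\},$$

where $y$ runs through the positive integers. For each listed output, take $y_{ij}\to\infty$ along a sequence attaining this limit. Let $\ell_{ij}$ have $j$th coordinate $\pm y_{ij}$, with its other coordinates fixed at values of positive probability. By Assumption 2,

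$$-\log p_i(\ell_{ij})=(\theta_{ij}+o(1))\,y_{ij}.$$

Given an exact $a$, a finite measure $\nu$, and $\eta>0$, put $a^w=a$. Starting at $w$, lay out consecutive arcs of lengths $d_{ij}/y_{ij}$. Obtain $b^w$ from $a$ by giving system $i$ the label $\ell_{ij}$ on the corresponding arc, except at the atoms of $\nu$.

As the $y_{ij}$ grow, the new labels contribute the specified shifts to the means, up to $o(1)$. By integrability, the contribution of the replaced labels tends to zero uniformly in $w$. System 1 is therefore refuted under every $f^{b^w}$ once the $y_{ij}$ are large.

The procedure is one-stage, so its inputs are independent of $w$. Hence

$$\frac{E\Pi}n\le2\rho\sum_i\alpha_i+\sum_{(i,j)}\alpha_i\frac{d_{ij}}{y_{ij}}\log\frac1{\rho\,p_i(\ell_{ij})}.$$

First choose $\rho$ small, with $2r\rho\|\nu\|\le\eta$, and then choose the $y_{ij}$ large. The right side is then strictly below $\zeta$. For all large $n$, Lemma 3 gives an exact $\tilde a$ with $\nu\{\tilde a\ne a\}\le\eta$ and $P\{FS\}\ge2e^{-\zeta n}$.

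This holds for every $\zeta>z$. Lemma 4 with $B_{k,n}=e^{-n(z+1/k)}$ yields one simulator with rate at most $z$. ∎
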